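\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\bj}{\mathbf j}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\VCdens}{\operatorname{VCdens}^{*}}
\newcommand{\VCdimm}{\operatorname{VCdim}^{*}}
\newcommand{\cart}{\mathbin{\square}}

\newtcolorbox{plainbox}[1]{enhanced,breakable,colback=white,
  colframe=black!35,coltitle=black,boxrule=0.5pt,arc=2pt,
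  fonttitle=\bfseries,title={#1}}

\title{The Optimal Density Bound for Subgraphs of Cartesian Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the density of a subgraph of a Cartesian product can
exceed its minor VC-density, the largest density of a product of minors that it
shatters. If the factors are connected and have at most \(n\) vertices each,
then every nonempty vertex set \(H\) of the product satisfies
\[
        \frac{e(H)}{|H|}=O\bigl(\VCdens(H)\log n\bigr),
\]
whatever the number of factors. The logarithm is attained by the graph of
injective words. Thus the conjecture of Chepoi, Labourel and Ratel, that
density is bounded by minor VC-density, fails even up to a constant, and the
factor by which it fails is \(\Theta(\log n)\).

The upper bound builds on the partition-tree peeling that Li introduced for
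learning Chain-of-Thought. We replace tensors of zero mass on a block by
tensors with many vanishing moments, and peel them along a tree of vertex sets
in which a random colouring produces a clique minor.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A dense subgraph of a hypercube must shatter a large cube. Precisely, a set
\(H\subseteq\{0,1\}^m\) of VC dimension \(d\) spans at most \(d|H|\) edges
\citep{HLW1994}. This inequality underlies the one-inclusion prediction
algorithm and the packing lemma of \citet{Haussler1995}.

The hypercube is a Cartesian product of single edges. In a product of arbitrary
graphs, density has two sources: a vertex may have neighbours in many
directions, or many neighbours in one direction. A dimension sees only the
first. The problem is whether one shattered product can account for both.

\paragraph{Problem formulation.}
Let \(G_1,\ldots,G_m\) be finite connected graphs, let \(H\) be a nonempty set
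of vertices of \(G_1\cart\cdots\cart G_m\), and let \(e(H)\) count the edges it
spans. Partition each factor into connected parts and contract them, obtaining
minors \(M_1,\ldots,M_m\). The set \(H\) \emph{shatters}
\(M_1\cart\cdots\cart M_m\) if it meets every box formed by one part from each
factor. \citet{CLR2020} defined the minor VC dimension \(\VCdimm(H)\) as the
largest number of nontrivial factors in a shattered product, and the minor
VC-density \(\VCdens(H)\) as the largest density of a shattered product. The
latter is unrelated to the growth exponent of the shatter function, which is
also called VC-density.

\paragraph{Existing bounds and the density conjecture.}
\citet{CLR2020} proved two general bounds, listed in Table~\ref{tab:bounds}.
Each multiplies a worst-case density of the factors by a measure of dimension,
either \(\log|H|\) or \(\VCdimm(H)\). Neither shows that dense minors are
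shattered in several directions at once. They conjectured that this does
happen, in the sense that \(e(H)/|H|\) is bounded by \(\VCdens(H)\). We allow
an arbitrary absolute constant in the conjecture, so that nothing depends on
whether density is normalized as edges per vertex or as average degree.

More recent work treats products of finite sets. \citet{Pabbaraju2026},
building on \citet{HMMS2026}, bounded the density of the one-inclusion
hypergraph by the dimension of \citet{DS2014}, and \citet{Li2026} sharpened
this to parity dimension. In that hypergraph a line of \(s\) points has weight
\(s-1\), whereas in our graph it can span \(\binom s2\) edges.
\citet{ChepoiMaat2026} use shattered minor-subproducts to develop a theory of
ample sets and relate them to pseudo-cubes. We know of no resolution of the
conjecture, even for complete factors.

\begin{plainbox}{Question}
Must a dense subgraph of a Cartesian product shatter a product of minors of
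comparable density? If not, how large can the loss be?
\end{plainbox}

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
Source & Factors & Bound on \(e(H)/|H|\)\\
\midrule
\citet{HLW1994} & single edges & \(\operatorname{VCdim}(H)\)\\
\citet{CLR2020} & arbitrary & \(\lceil2\max_i\dens(G_i)\rceil\log_2|H|\)\\
\citet{CLR2020} & no \(F\)-minor & \(O_F(\VCdimm(H))\)\\
\textbf{Theorem~\ref{thm:main}} & at most \(n\) vertices
  & \(O(\VCdens(H)\log n)\)\\
\textbf{Theorem~\ref{thm:lower}} (lower bound) & copies of \(K_n\)
  & \(\Omega(\VCdens(H)\log n)\)\\
\bottomrule
\end{tabular}
\caption{Density bounds in Cartesian products. On factors with \(n\) vertices,
the coefficient of \(\VCdimm\) in the third row must be at least \((n-1)/2\),
as the single factor \(K_n\) shows.}
\label{tab:bounds}
\end{table}

\paragraph{Main result.}
The loss is unbounded, and it is exactly logarithmic in the size of a factor.

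\begin{theorem}[Optimal density bound]
\label{thm:main}
There are absolute constants \(c,C>0\) such that the following hold for every
\(n\ge2\).
\begin{enumerate}[label=(\roman*)]
\item If \(G_1,\ldots,G_m\) are connected graphs with at most \(n\) vertices
each, then every nonempty set \(H\) of vertices of their product satisfies
\[
        \frac{e(H)}{|H|}\le C\,\VCdens(H)\ln n .
\]
The shattered minors that witness this bound can be taken to be complete
graphs.
\item For some such \(H\), with complete factors,
\[
        \frac{e(H)}{|H|}\ge c\,\VCdens(H)\ln n>0 .
\]
\end{enumerate}
\end{theorem}

\paragraph{The key invariant.}
Our starting point is the method of \citet{Li2026}. There, high one-inclusion
density yields a tensor whose line sums vanish. Because this witness is linear,
it can be pushed down a partition tree in each coordinate until it branches at
a single node. Zero mass on a block forces two points of the support into that
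block, which is enough to shatter an edge.

To shatter a large clique we need many points in one block. We therefore ask
for \(k\) vanishing moments, which force \(k+1\) points, and we let \(k\) double
at each level of the tree. Counting the dimensions that survive these
conditions gives the \emph{excess} \(\Phi(H)\) of
Definition~\ref{def:excess}. Write \(D(H)\) for one-inclusion density and
\(\sigma(H)\) for the largest degree of a shattered product of clique minors.
With a parameter \(L=\Theta(\log n)\), we prove
\[
        \frac{e(H)}{|H|}
        \le 104L\,D(H)+52\,\Phi(H)
        \le 520L\,\sigma(H)
        \le 1040L\,\VCdens(H).
\]

\paragraph{Proof overview.}
The algebraic part is Section~\ref{sec:peeling}. The touch-counting argument of
\citet{Pabbaraju2026} and \citet{Li2026} selects a tensor whose moments vanish
to high order. Peeling it gives one block in each relevant factor, together
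with a tree of points of \(H\) that branches widely inside these blocks. We
organize the peeling by lexicographic leading terms, as in order shattering
\citep{ARS2002} and the lex game \citep{FRR2006}. The available branches still
depend on the earlier choices. Giving up a random half of the coordinates
removes this dependence and leaves a shattered product.

The graph-theoretic part, Section~\ref{sec:clusters}, builds the partition
tree. For each \(k\) we cut a graph into blocks at the cost of \(O(k)\) edges
per vertex. Each nontrivial block lies in a subgraph where a random colouring
with about \(k/\log n\) colours has connected, pairwise adjacent colour classes.
The choice of a minimal set with small weighted boundary follows ideas of
\citet{Mader1972} and \citet{PTT2016}. The analysis of a random colour class in
rounds follows \citet{CGK2014}.

\paragraph{Why a constant is not enough.}
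Words of length \(n/2\) with distinct letters from an alphabet of size \(n\)
span a graph of density \(n^2/8\). They meet a box only if its sides have
distinct representatives. Hall's condition then prevents most coordinates from
being cut into parts of average size much below \(\log n\).
Appendix~\ref{app:lower} gives the calculation.

\begin{plainbox}{Example 1: Hamming graphs}
For complete factors the alphabet size can be eliminated. A set of minor
VC-density \(t\) has density \(O(t\log(t+2))\), and this order is attained
(Corollary~\ref{cor:hamming}).
\end{plainbox}

\begin{plainbox}{Example 2: Pseudo-cubes with long lines}
Suppose that every word of a finite nonempty set \(H\), of length \(m\), can be
changed within \(H\) in at least \(s\) ways at each position. Then the letters
at position \(i\) can be merged into \(q_i\) classes so that all sequences of
classes occur and \(\sum_i(q_i-1)=\Omega(sm/\log(sm+2))\)
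(Corollary~\ref{cor:pseudocubes}).
\end{plainbox}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:reduction} defines
the excess, states the structural results and deduces Theorem~\ref{thm:main}.
Sections~\ref{sec:peeling} and~\ref{sec:clusters} prove those results and can
be read in either order. Section~\ref{sec:application} treats the two examples,
and Appendix~\ref{app:lower} proves the lower bound.

\section{Cartesian products and shattering preliminaries}
\label{sec:prelim}

All graphs are finite and simple. We write \([m]=\{1,\ldots,m\}\) and
\(z_+=\max(z,0)\). For a vertex set \(S\) of a graph \(G\), let \(e_G(S)\) be
the number of edges of the induced subgraph \(G[S]\), and let \(\dens(G)\) be
the maximum of \(e_G(S)/|S|\) over nonempty \(S\). A vertex set is connected if
it is nonempty and induces a connected graph. Two disjoint sets are adjacent if
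some edge joins them.

\subsection{Shattered minors}

Fix \(n\ge2\) and connected graphs \(G_1,\ldots,G_m\) with vertex sets \(V_i\)
of size at most \(n\). Their Cartesian product has vertex set
\(V_1\times\cdots\times V_m\). Two tuples are adjacent if they differ in exactly
one coordinate \(i\), and their entries there are adjacent in \(G_i\). Fix a
nonempty set \(H\) of tuples. Since an induced subgraph has the most edges, our
bounds cover every subgraph with vertex set \(H\).

\begin{definition}[Minor VC-density {\citep{CLR2020}}]
For each \(i\), let \(\pi_i\) be a nonempty family of disjoint connected subsets
of \(V_i\). We say that \(H\) \emph{shatters} \((\pi_1,\ldots,\pi_m)\) if
\[
        H\cap(P_1\times\cdots\times P_m)\ne\emptyset
        \qquad\forall P_1\in\pi_1,\ldots,P_m\in\pi_m .
\]
When \(\pi_i\) partitions \(V_i\), let \(G_i/\pi_i\) be the graph on \(\pi_i\)
whose edges are the adjacent pairs. Then \(\VCdens(H)\) is the maximum of
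\(\dens(G_1/\pi_1\cart\cdots\cart G_m/\pi_m)\) over shattered tuples of
partitions.
\end{definition}

\begin{definition}[Clique models]
A \emph{clique model of order \(q\)} is a family of \(q\) disjoint, connected,
pairwise adjacent sets, called its branch sets. Let \(\sigma(H)\) be the maximum
of \(\sum_i(q_i-1)\) over shattered tuples of clique models of orders
\(q_1,\ldots,q_m\).
\end{definition}

Whenever we specify models in only some coordinates, the others receive the
model \(\{V_i\}\) of order one.

\begin{proposition}[Clique models give dense minors]
\label{prop:sigma}
We have \(\sigma(H)\le2\VCdens(H)\).
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:sigma}]
If a model does not cover \(V_i\), some uncovered vertex is adjacent to a branch
set and can be added to it. Repeating this turns the model into a partition and
preserves shattering. The resulting product
\(K_{q_1}\cart\cdots\cart K_{q_m}\) is regular of degree \(\sum_i(q_i-1)\).
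\end{proof}

\subsection{Lines and one-inclusion density}

Group the points of \(H\) by their entries outside coordinate \(i\). Each group
is an \emph{\(i\)-line}, and we identify it with the set \(S\subseteq V_i\) of
its \(i\)-th entries. Let \(\cL_i\) be the family of \(i\)-lines, counted with
multiplicity. Every edge lies in exactly one line, so
\begin{equation}
\label{eq:lines}
        e(H)=\sum_{i=1}^m\sum_{S\in\cL_i}e_{G_i}(S).
\end{equation}
The \emph{one-inclusion density} of \(H\) is
\[
        D(H)=\frac1{|H|}\sum_{i=1}^m\sum_{S\in\cL_i}(|S|-1).
\]

We also use the following case of Hoeffding's inequality. Let \((a_i)_{i\in I}\)
be a nonempty finite family of numbers in \([1,n]\) with sum \(Q\), and let
\(J\) be a uniformly random subset of \(I\). Then
\begin{equation}
\label{eq:hoeffding}
        \Pr\Bigl[\sum_{i\in J}a_i\le Q/4\Bigr]
        \le\exp\Bigl(-\frac{Q^2}{8\sum_ia_i^2}\Bigr)
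        \le\exp\Bigl(-\frac{Q}{8n}\Bigr).
\end{equation}

\section{Cluster excess and the main reduction}
\label{sec:reduction}

From now on, put
\[
        \ell=\lceil\ln(60n^3)\rceil,
        \qquad L=17\ell,
        \qquad k_r=2^{r+1}L\quad(r\ge0),
        \qquad \varepsilon=\frac1{20n}.
\]

\subsection{Cluster trees and excess}

A cluster is a set for which one random clique model serves all large subsets.

\begin{definition}[Cluster]
\label{def:cluster}
A vertex set \(A\) of a graph \(G\) is an \emph{\(r\)-cluster} if there is a
probability distribution on clique models of order \(2^{r+1}\) in \(G\) with the
following property. Each fixed \(S\subseteq A\) with \(|S|\ge k_r/2\) meets all
the branch sets with probability at least \(1-\varepsilon\).
\end{definition}

The branch sets may leave \(A\). An \(r\)-cluster of a subgraph of \(G\) is also
an \(r\)-cluster of \(G\).

\begin{definition}[Cluster tree]
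\label{def:cluster-tree}
Let \(\cP_0,\ldots,\cP_R\) be partitions of \(V(G)\), each refining the previous
one, with \(\cP_R\) the partition into singletons. The \emph{level} of an edge
is the least \(r\) such that its ends lie in different blocks of \(\cP_r\).
These partitions, together with an orientation of the edges, form a
\emph{cluster tree} if for every \(r\):
\begin{enumerate}[label=(\roman*)]
\item each block of \(\cP_r\) is a singleton or an \(r\)-cluster;
\item each vertex is the tail of at most \(12k_r\) edges of level \(r\).
\end{enumerate}
\end{definition}

\begin{theorem}[Cluster trees exist]
\label{thm:cluster-tree}
Every nonempty graph with at most \(n\) vertices has a cluster tree.
\end{theorem}

We prove this in Section~\ref{sec:clusters}. Fix a cluster tree for each factor.

\begin{definition}[Excess]
\label{def:excess}
In a graph with a cluster tree, the excess of a vertex set \(S\) is
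\[
        \phi(S)=\sum_{r=0}^{R-1}k_r\sum_{A\in\cP_r}\bigl(|S\cap A|-k_r\bigr)_+ .
\]
Writing \(\phi_i\) for the excess in \(G_i\), define
\[
        \Phi(H)=\frac1{|H|}\sum_{i=1}^m\sum_{S\in\cL_i}\phi_i(S).
\]
\end{definition}

\begin{lemma}[Excess controls edges]
\label{lem:edges}
In a graph \(G\) with a cluster tree, every nonempty vertex set \(S\) satisfies
\[
        e_G(S)\le104L(|S|-1)+52\,\phi(S).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:edges}]
We may assume \(|S|\ge2\). For \(x\in S\), let \(\rho(x)\) be the least \(r\)
such that the block of \(\cP_r\) containing \(x\) has at most \(2k_r\) points of
\(S\). It exists because \(\cP_R\) consists of singletons.

Consider the edges of \(G[S]\) with tail \(x\). At most
\(\sum_{r\le\rho(x)}12k_r\le24k_{\rho(x)}\) of them have level at most
\(\rho(x)\). The others end in the block of \(\cP_{\rho(x)}\) containing \(x\),
so there are at most \(2k_{\rho(x)}\) of them. Since
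\(k_\rho=k_0+\sum_{r<\rho}k_r\),
\[
        e_G(S)\le26\sum_{x\in S}k_{\rho(x)}
        =26k_0|S|+26\sum_{r=0}^{R-1}k_r\,|\{x\in S:\rho(x)>r\}| .
\]
If \(\rho(x)>r\), then \(x\) lies in a block \(A\in\cP_r\) with
\(|S\cap A|>2k_r\), and such a block satisfies
\(|S\cap A|\le2(|S\cap A|-k_r)\). Hence the last sum is at most \(2\phi(S)\).
Finally, \(k_0=2L\) and \(|S|\le2(|S|-1)\).
\end{proof}

\subsection{From excess to the main theorem}

Each of the two terms in Lemma~\ref{lem:edges} is bounded by a shattered product.

\begin{proposition}[One-inclusion density peels to edges]
\label{prop:binary}
We have \(D(H)\le\sigma(H)\).
\end{proposition}

\begin{theorem}[Excess peels to cliques]
\label{thm:excess}
We have \(\Phi(H)\le8L\,\sigma(H)\).
\end{theorem}

Proposition~\ref{prop:binary} follows from the parity density theorem and the
product peeling theorem of \citet{Li2026}, applied to binary partition trees
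with connected blocks. We include a proof in Section~\ref{sec:peeling}, since it
takes a few lines once the tools for Theorem~\ref{thm:excess} are available.

\begin{theorem}[The logarithm is necessary]
\label{thm:lower}
Let \(n\ge2\) be even, and let \(H_n\subseteq[n]^{n/2}\) be the set of words with
distinct letters, viewed in the product of \(n/2\) copies of \(K_n\). Then
\[
        \frac{e(H_n)}{|H_n|}=\frac{n^2}8,
        \qquad
        0<\VCdens(H_n)\le\frac{2n^2}{\ln n}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sum Lemma~\ref{lem:edges} over all lines and use \eqref{eq:lines}. By
Proposition~\ref{prop:binary} and Theorem~\ref{thm:excess},
\begin{equation}
\label{eq:main}
        \frac{e(H)}{|H|}\le104L\,D(H)+52\,\Phi(H)\le520L\,\sigma(H).
\end{equation}
As \(L=O(\ln n)\), Proposition~\ref{prop:sigma} gives (i). Part (ii) is
Theorem~\ref{thm:lower}, applied to whichever of \(n\) and \(n-1\) is even.
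\end{proof}

\section{Touch counting and peeling with moments}
\label{sec:peeling}

This section proves Proposition~\ref{prop:binary} and Theorem~\ref{thm:excess}.
We first work with arbitrary ordered bases, and then choose bases adapted to a
partition tree.

\subsection{Standard tuples}

For each \(i\), fix an ordered basis \(f^i_1,\ldots,f^i_{|V_i|}\) of
\(\RR^{V_i}\). For a tuple of indices \(\bj=(j_1,\ldots,j_m)\), put
\[
        f_{\bj}(x)=\prod_{i=1}^mf^i_{j_i}(x_i).
\]
These functions form a basis of the space of all functions on
\(V_1\times\cdots\times V_m\). Order the tuples lexicographically, with the first
coordinate most significant. We use the pairing
\(\langle\theta,f\rangle=\sum_x\theta(x)f(x)\).

\begin{definition}[Standard tuple]
A tuple \(\bj\) is \emph{standard} if \(f_{\bj}|_H\) is not in the span of the
restrictions \(f_{\bj'}|_H\) with \(\bj'\) earlier than \(\bj\).
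\end{definition}

The standard tuples index a basis of \(\RR^H\), so there are exactly \(|H|\) of
them.

\begin{lemma}[Touch counting]
\label{lem:touch}
Fix \(i\) and \(j\), and let \(U\) be the span of \(f^i_1,\ldots,f^i_j\). The
number of standard tuples with \(j_i>j\) is at least
\[
        \sum_{S\in\cL_i}\bigl(|S|-\dim U|_S\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:touch}]
If \(j_i\le j\), then the restriction of \(f_{\bj}\) to each \(i\)-line \(S\)
lies in \(U|_S\). The \(i\)-lines partition \(H\), so the functions on \(H\) with
this property form a space of dimension \(\sum_{S\in\cL_i}\dim U|_S\). By linear
independence, at most this many standard tuples have \(j_i\le j\). Subtract from
\(|H|=\sum_{S\in\cL_i}|S|\).
\end{proof}

\subsection{From standard tuples to branching}

\begin{definition}[Carrying a basis function]
A set \(S\subseteq V_i\) \emph{carries} \(f^i_j\) if some
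\(\theta\in\RR^{V_i}\) supported in \(S\) satisfies
\[
        \langle\theta,f^i_j\rangle\ne0,
        \qquad
        \langle\theta,f^i_h\rangle=0\quad\forall h<j .
\]
\end{definition}

\begin{lemma}[Peeling]
\label{lem:peeling}
Let \(\bj\) be standard. There are sets
\(H_i\subseteq V_{i+1}\times\cdots\times V_m\), for \(0\le i\le m\), such that
\(H_0\subseteq H\), the set \(H_m\) consists of the empty tuple, and for all
\(i\in[m]\) and \(y\in H_i\) the set
\[
        S_i(y)=\{x\in V_i:(x,y)\in H_{i-1}\}
\]
carries \(f^i_{j_i}\). In particular, \(S_i(y)\) is nonempty.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:peeling}]
Since \(\bj\) is standard, some tensor \(\eta_0\) supported in \(H\) pairs
nontrivially with \(f_{\bj}\) and annihilates \(f_{\bj'}\) for every earlier
\(\bj'\). Contract it one coordinate at a time:
\[
        \eta_i(y)=\sum_{x\in V_i}\eta_{i-1}(x,y)f^i_{j_i}(x),
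        \qquad y\in V_{i+1}\times\cdots\times V_m .
\]
Let \(H_i\) be the support of \(\eta_i\). The scalar
\(\eta_m=\langle\eta_0,f_{\bj}\rangle\) is nonzero, so \(H_m\) is as claimed.

Fix \(i\) and \(h<j_i\). Every tuple that begins with \((j_1,\ldots,j_{i-1},h)\)
is earlier than \(\bj\). Therefore the function
\[
        y\longmapsto\sum_{x\in V_i}\eta_{i-1}(x,y)f^i_h(x)
\]
annihilates every product of basis functions in the coordinates
\(i+1,\ldots,m\), and so it is identically zero. For \(y\in H_i\), the vector
\(\theta=\eta_{i-1}(\cdot,y)\) thus annihilates all \(f^i_h\) with \(h<j_i\). It
has support \(S_i(y)\), and \(\langle\theta,f^i_{j_i}\rangle=\eta_i(y)\ne0\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
A connected set with at least two vertices splits into two adjacent connected
sets: delete an edge from a spanning tree. Starting from \(V_i\) and splitting
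repeatedly gives a binary partition tree with \(|V_i|-1\) internal nodes. List
these nodes with ancestors before descendants. Take the constant function
\(1\), followed by the indicator of the first child of each listed node. By
induction down the tree, the indicator of any block lies in the span of \(1\)
and the functions belonging to its proper ancestors. In particular these
\(|V_i|\) functions span all singleton indicators, so they form an ordered basis.

Apply Lemma~\ref{lem:touch} with \(j=1\), sum over \(i\), and average over the
standard tuples. For some standard \(\bj\), the set \(I=\{i:j_i>1\}\) has size at
least \(D(H)\). For \(i\in I\), let \(B_i\) be the block of the node to which
\(f^i_{j_i}\) belongs. A vector witnessing that a set carries \(f^i_{j_i}\) has
zero sum on \(B_i\) and nonzero sum on its first child. Hence the set meets both
children of \(B_i\).

Choose one child of \(B_i\) for each \(i\in I\). By Lemma~\ref{lem:peeling}, we
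can select \(x_m,\ldots,x_1\) in turn, with \(x_i\in S_i(x_{i+1},\ldots,x_m)\)
and with \(x_i\) in the chosen child whenever \(i\in I\). The resulting point
lies in \(H\). Thus \(H\) shatters \(|I|\) clique models of order two.
\end{proof}

\subsection{From branching to shattering}

With many branch sets we cannot expect every \(S_i(y)\) to meet all of them,
because a single model must serve all tails \(y\). The next lemma deals with the
failures.

\begin{lemma}[Shattering on a random half]
\label{lem:half}
Let \(H_i\) and \(S_i(y)\) be as in Lemma~\ref{lem:peeling}, and let
\(I\subseteq[m]\). Suppose that for each \(i\in I\) there is an \(r_i\)-cluster
\(A_i\) of \(G_i\) with
\[
        |S_i(y)\cap A_i|\ge k_{r_i}\qquad\forall y\in H_i .
\]
Then \(\sigma(H)\ge Q/4\), where \(Q=\sum_{i\in I}(2^{r_i+1}-1)\).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Assume \(I\ne\emptyset\). For each \(i\in I\), draw a clique model \(\pi_i\) from
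the distribution attached to \(A_i\), and put \(i\) into a set \(J\) with
probability \(1/2\). All these choices are independent.

Call \(y\in H_i\) \emph{good} if, for every choice of branch sets
\(P_h\in\pi_h\) with \(h\in J\cap[i]\), some point \((x_1,\ldots,x_i,y)\in H\)
has \(x_h\in P_h\) for all these \(h\). This event depends only on the random
choices in the first \(i\) coordinates. We show by induction that
\begin{equation}
\label{eq:good}
        \Pr[y\text{ is good}]\ge(1-\varepsilon)^{|I\cap[i]|}
        \qquad\forall y\in H_i .
\end{equation}
For \(i=0\) this holds because \(H_0\subseteq H\). If \(i\notin I\), fix any
\(x\in S_i(y)\). Then \(y\) is good whenever \((x,y)\) is.

Now let \(i\in I\), and condition on the choices in the first \(i-1\)
coordinates. This determines the set \(T\) of all \(x\in S_i(y)\cap A_i\) such
that \((x,y)\) is good. Put \(\alpha=|T|/|S_i(y)\cap A_i|\). If \(i\notin J\),
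then \(y\) is good as soon as \(\alpha>0\). If \(i\in J\), then \(y\) is good as
soon as \(T\) meets every branch set of \(\pi_i\). When \(\alpha\ge1/2\) we have
\(|T|\ge k_{r_i}/2\), so this has probability at least \(1-\varepsilon\). The
conditional probability that \(y\) is good is therefore at least
\[
        \tfrac12\mathbf 1[\alpha>0]
        +\tfrac12(1-\varepsilon)\mathbf 1[\alpha\ge\tfrac12]
        \ge(1-\varepsilon)\alpha .
\]
The induction hypothesis gives \(\EE\alpha\ge(1-\varepsilon)^{|I\cap[i-1]|}\),
which proves \eqref{eq:good}.

The empty tuple in \(H_m\) is good exactly when \(H\) shatters
\((\pi_i)_{i\in J}\). Since \(|I|\le Q\), this has probability at least
\[
        (1-\varepsilon)^{|I|}\ge e^{-2\varepsilon Q}=e^{-Q/(10n)}.
\]
The numbers \(a_i=2^{r_i+1}-1\) lie in \([1,n]\), because \(G_i\) contains a
model of order \(2^{r_i+1}\). By \eqref{eq:hoeffding}, the event
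\(\sum_{i\in J}a_i\le Q/4\) has strictly smaller probability. So in some outcome
\(H\) shatters \((\pi_i)_{i\in J}\) and \(\sum_{i\in J}a_i>Q/4\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:excess}]
Consider one factor, with vertex set \(V\) and cluster tree
\(\cP_0,\ldots,\cP_R\). Identify \(V\) with a set of distinct real numbers. Let
\(U_r\subseteq\RR^V\) consist of the functions that agree on each block of
\(\cP_r\) with some polynomial of degree less than \(k_r\). Then
\[
        U_0\subseteq U_1\subseteq\cdots\subseteq U_R=\RR^V,
\]
and polynomial interpolation shows that every \(S\subseteq V\) satisfies
\begin{equation}
\label{eq:codim}
        |S|-\dim U_r|_S=\sum_{A\in\cP_r}\bigl(|S\cap A|-k_r\bigr)_+ .
\end{equation}

Start with an ordered basis of \(U_0\), and give its members \emph{depth} \(0\).
For \(r=0,\ldots,R-1\), extend the basis of \(U_r\) to one of \(U_{r+1}\) by
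appending functions of depth \(r+1\), each supported in a single block of
\(\cP_{r+1}\). This is possible because such functions span \(U_{r+1}\).

Let \(f\) have depth \(r+1\), and let \(A\) be the block of \(\cP_r\) containing
its support. We claim that
\begin{equation}
\label{eq:moments}
        S\text{ carries }f\quad\Longrightarrow\quad|S\cap A|>k_r .
\end{equation}
Indeed, a witness \(\theta\) is nonzero on \(A\) and annihilates \(U_r\), so
\[
        \sum_{x\in A}\theta(x)x^h=0\qquad(0\le h<k_r).
\]
By the Vandermonde determinant, a nonzero solution of these equations has more
than \(k_r\) nonzero entries.

Use these bases in all factors. For a standard tuple \(\bj\), let \(d_i(\bj)\) be
the depth of \(f^i_{j_i}\). Apply Lemma~\ref{lem:touch} to each space \(U_r\) of
each factor, multiply by \(k_r\), and sum. By \eqref{eq:codim},
\[
        \sum_{\bj\text{ standard}}\ \sum_{i=1}^m\ \sum_{r<d_i(\bj)}k_r
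        \ge|H|\,\Phi(H).
\]
There are \(|H|\) standard tuples, and \(\sum_{r<d}k_r=2L(2^d-1)\). Hence some
standard \(\bj\) satisfies
\[
        Q:=\sum_{i=1}^m\bigl(2^{d_i(\bj)}-1\bigr)\ge\frac{\Phi(H)}{2L}.
\]

Apply Lemma~\ref{lem:peeling} to this tuple, and put \(I=\{i:d_i(\bj)\ge1\}\).
For \(i\in I\), let \(r_i=d_i(\bj)-1\), and let \(A_i\) be the block of the
partition \(\cP_{r_i}\) of \(V_i\) containing the support of \(f^i_{j_i}\). By
\eqref{eq:moments}, we have \(|S_i(y)\cap A_i|>k_{r_i}\) for every \(y\) in the
nonempty set \(H_i\). In particular \(A_i\) is not a singleton, so it is an
\(r_i\)-cluster. Lemma~\ref{lem:half} gives
\(\sigma(H)\ge Q/4\ge\Phi(H)/(8L)\).
\end{proof}

\section{Every graph has a cluster tree}
\label{sec:clusters}

This section proves Theorem~\ref{thm:cluster-tree}. The main task is to find, in
a graph of large minimum degree, one cluster whose vertices have few neighbours
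outside it.

Until the final proof of the section, fix \(r\ge0\), put \(k=k_r\), and let \(F\)
be a nonempty graph with at most \(n\) vertices and minimum degree at least
\(12k\). Write \(d_A(x)\) for the number of neighbours of \(x\) in \(A\).

\subsection{A minimal set with small boundary}

For \(A\subseteq V(F)\), define the weighted boundary
\[
        w(A)=\sum_{x\in V(F)\setminus A}\min\{d_A(x),k\}.
\]
Choose \(A\) inclusion-minimal subject to
\[
        |A|\ge k,\qquad w(A)\le4k^2 .
\]
The set \(V(F)\) satisfies both conditions, so \(A\) exists. Put
\[
        Z=\{x\notin A:d_A(x)\ge k\},\qquad W=A\cup Z .
\]

\begin{lemma}[Degrees in the minimal set]
\label{lem:degrees}
Every vertex of \(A\) has at most \(5k\) neighbours outside \(A\) and at least
\(7k\) neighbours in \(A\). In particular, every vertex of \(W\) has at least
\(k\) neighbours in \(A\).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:degrees}]
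The bound \(w(A)\le4k^2\) implies that \(|Z|\le4k\), and that at most \(4k^2\)
edges join \(A\) to \(V(F)\setminus W\). As \(|A|\ge k\), some vertex of \(A\)
lies on at most \(4k\) of these edges. It has at least \(12k-4k-4k\) neighbours
in \(A\), so \(|A|>4k\).

Now let \(a\in A\) be arbitrary, with \(b\) neighbours outside \(W\). Removing
\(a\) from \(A\) lowers the terms of these \(b\) vertices by one each, raises no
existing term, and adds a term of at most \(k\) for \(a\). Thus
\(w(A\setminus\{a\})\le w(A)-b+k\). Since \(|A\setminus\{a\}|\ge k\), minimality
forces \(b<k\). So \(a\) has at most \(b+|Z|\le5k\) neighbours outside \(A\).
\end{proof}

\subsection{From small boundary to random clique models}

A \emph{sample} is a random subset of \(W\) containing each vertex independently
with probability \(1/k\). Call \(T\subseteq W\) \emph{dominating} if every vertex
of \(W\), including those of \(T\), has a neighbour in \(T\cap A\).

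\begin{lemma}[Joining a component]
\label{lem:joining}
Let \(T\) be dominating, suppose that \(F[T]\) is disconnected, and let \(K\) be
one of its components. Let \(T',T''\) be independent samples. With probability at
least \(1/4\), the graph \(F[T\cup T'\cup T'']\) has a path from \(K\) to
\(T\setminus K\).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:joining}]
Let \(N_1\) and \(N_2\) be the sets of vertices of \(W\) with a neighbour in
\(K\) and in \(T\setminus K\), respectively. Since \(T\) is dominating,
\(N_1\cup N_2=W\), and every component of \(F[T]\) contains a vertex of \(A\).
Lemma~\ref{lem:degrees} therefore gives
\[
        |N_1\cap A|\ge7k,\qquad|N_2\cap A|\ge7k .
\]
The required path exists if \(T'\cup T''\) contains a vertex of \(N_1\cap N_2\),
or both ends of an edge from \(N_1\) to \(N_2\).

Let \(X\) consist of \(N_1\cap N_2\), the vertices of \(N_1\) with at least \(k\)
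neighbours in \(N_2\), and the vertices of \(N_2\) with at least \(k\) neighbours
in \(N_1\).

Suppose first that \(|X|\ge k\). With probability at least \(1-1/e\), the sample
\(T'\) contains some \(x\in X\). If \(x\notin N_1\cap N_2\), then with
conditional probability at least \(1-1/e\) the sample \(T''\) contains a
neighbour of \(x\) on the other side. Since \((1-1/e)^2>1/4\), this case is done.

Suppose now that \(|X|<k\). Put \(B_j=N_j\setminus X\) and \(A_j=A\cap B_j\) for
\(j=1,2\). Then \(B_1,X,B_2\) partition \(W\). The sets \(A_1,A_2\) are disjoint
and have at least \(6k\) vertices each, so the minimality of \(A\) gives
\[
        w(A_1)+w(A_2)>8k^2 .
\]
Let \(b\) be the number of edges between \(B_1\) and \(B_2\). We bound the
contribution of each vertex \(x\) to the left-hand side.
\begin{itemize}
\item If \(x\notin W\), it contributes at most \(d_A(x)\), which is its term in
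\(w(A)\).
\item If \(x\in X\), it contributes at most \(2k\).
\item If \(x\in B_1\), it contributes at most \(d_{B_2}(x)\) to \(w(A_2)\). It
contributes to \(w(A_1)\) only if \(x\in Z\), and then at most \(k\), which is
its term in \(w(A)\). The case \(x\in B_2\) is symmetric.
\end{itemize}
Consequently \(8k^2<w(A)+2k|X|+2b\le6k^2+2b\), so \(b>k^2\).

Select exactly \(k^2\) edges between \(B_1\) and \(B_2\). By the definition of
\(X\), every vertex lies on fewer than \(k\) of them. Let \(Y\) count the
selected edges with both ends in \(T'\). Then \(\EE Y=1\). Separating ordered
pairs of edges into equal, incident and disjoint pairs gives
\[
        \EE Y^2\le k^2\cdot k^{-2}+2k^3\cdot k^{-3}+k^4\cdot k^{-4}=4 .
\]
By Cauchy--Schwarz, \(\Pr[Y>0]\ge(\EE Y)^2/\EE Y^2\ge1/4\).
\end{proof}

\begin{lemma}[The minimal set is a cluster]
\label{lem:is-cluster}
The set \(A\) is an \(r\)-cluster of \(F\).
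\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:is-cluster}]
Put \(\beta=ne^{-\ell}\le1/(60n^2)\). We first show that the union of
\(L=17\ell\) independent samples is connected and dominating with probability at
least \(1-2\beta\).

Each vertex of \(W\) has at least \(k\) neighbours in \(A\). So the union of the
first \(\ell\) samples fails to be dominating with probability at most
\(n(1-1/k)^{k\ell}\le\beta\). Condition on these samples, assume that their union
is dominating, and add the others in \(8\ell\) rounds of two. Every new vertex
attaches to an existing component. If there are \(N\ge2\) components before a
round, then by Lemma~\ref{lem:joining} at least \(N/4\) of them are joined to
another one in expectation. The number of components falls by at least half the
number so joined. Hence the new number \(N'\) satisfies
\[
        \EE[N'-1]\le\tfrac78(N-1),
\]
and this also holds when \(N=1\). By Markov's inequality, the final union is
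disconnected with probability at most \(n(7/8)^{8\ell}\le\beta\).

Let \(q=k/L=2^{r+1}\), and note that \(q\le k\le n\). Colour the vertices of
\(W\) independently and uniformly with \(q\) colours. A given colour class
contains each vertex independently with probability \(L/k\), while the union of
\(L\) samples does so with probability at most \(L/k\). Being connected and
dominating is preserved under supersets within \(W\). So each colour class is
connected and dominating with probability at least \(1-2\beta\).

When all \(q\) classes have these properties, they form a clique model of order
\(q\). This has positive probability, so such a model exists. Define the random
model to be the family of colour classes in this event, and some fixed model of
order \(q\) otherwise.

If \(S\subseteq A\) and \(|S|\ge k/2\), then a given colour class misses \(S\)
with probability at most \(e^{-k/(2q)}=e^{-L/2}\le\beta\). Thus \(S\) meets all
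branch sets with probability at least \(1-3q\beta\ge1-1/(20n)=1-\varepsilon\).
\end{proof}

\subsection{Assembling the tree}

\begin{proof}[Proof of Theorem~\ref{thm:cluster-tree}]
Let \(G\) be the given graph. For each \(r\), every nonempty induced subgraph
\(F\) of \(G\) contains a nonempty set \(A\), either a singleton or an
\(r\)-cluster, each of whose vertices has at most \(12k_r\) neighbours in
\(V(F)\setminus A\). If \(F\) has a vertex of degree less than \(12k_r\), take
that vertex. Otherwise use Lemmas~\ref{lem:degrees} and~\ref{lem:is-cluster}.

Put \(\cP_{-1}=\{V(G)\}\). To construct \(\cP_r\), treat each block of
\(\cP_{r-1}\) separately. Choose \(A\) as above in the subgraph induced by the
remaining vertices of the block. Make \(A\) a block of \(\cP_r\), orient its
edges to the other remaining vertices away from \(A\), remove \(A\), and repeat
until nothing remains.

This orients exactly the edges of level \(r\), and both conditions of
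Definition~\ref{def:cluster-tree} hold. Once \(12k_r\ge n\), only singletons are
chosen, and we stop.
\end{proof}

\section{Application to Hamming graphs and pseudo-cubes}
\label{sec:application}

A Hamming graph is a product of complete graphs. In such a factor every
partition is a clique model, so shattering amounts to merging letters until all
words occur.

\begin{corollary}[Optimal density in Hamming graphs]
\label{cor:hamming}
Every nonempty vertex set \(H\) of a Hamming graph, with \(t=\VCdens(H)\),
satisfies
\[
        \frac{e(H)}{|H|}=O\bigl(\sigma(H)\log(\sigma(H)+2)\bigr)
        =O\bigl(t\log(t+2)\bigr),
\]
with absolute constants. This order is attained for arbitrarily large \(t\).
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:hamming}]
Delete from each factor the letters that \(H\) does not use there. The factors
remain complete, and \(e(H)\) and \(\sigma(H)\) are unchanged. Now \(H\) shatters
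the partition of any one factor into singletons, so each factor has at most
\(\sigma(H)+1\) vertices. Apply \eqref{eq:main} with \(n=\sigma(H)+2\), and then
Proposition~\ref{prop:sigma}.

The sets \(H_n\) of Theorem~\ref{thm:lower} use all \(n\) letters in each
coordinate, so \((n-1)/2\le t\le2n^2/\ln n\). Their density \(n^2/8\) is
therefore \(\Omega(t\log(t+2))\).
\end{proof}

Pseudo-cubes with long lines are the obstructions to list learning
\citep{CharikarPabbaraju2023}. The next statement measures how large a full
product can be obtained from one by merging labels.

\begin{corollary}[Merging labels in a pseudo-cube]
\label{cor:pseudocubes}
Let \(s,m\ge1\), and let \(H\) be a finite nonempty set of words of length \(m\)
in which every line has at least \(s+1\) points. Then \(H\) shatters partitions
of the alphabets into \(q_1,\ldots,q_m\) parts with
\[
        \sum_{i=1}^m(q_i-1)=\Omega\Bigl(\frac{sm}{\log(sm+2)}\Bigr).
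\]
For \(s=m\), this order cannot be improved.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:pseudocubes}]
In the Hamming graph, \(e(H)/|H|\ge sm/2\). If \(\sigma(H)\ge sm\) we are done.
Otherwise Corollary~\ref{cor:hamming} gives \(sm=O(\sigma(H)\log(sm+2))\). For
sharpness, all lines of \(H_{2m}\) have \(m+1\) points, and
\(\sigma(H_{2m})=O(m^2/\log(2m))\) by Theorem~\ref{thm:lower} and
Proposition~\ref{prop:sigma}.
\end{proof}

\section{Discussion}

\paragraph{One factor versus many.}
For a single factor the conjecture is immediate: attach the vertices outside
\(H\) to vertices of \(H\) along paths, and contract. If the minor is required to
be complete, the optimal loss in a graph of density \(\delta\) is of order
\(\sqrt{\log\delta}\) \citep{Kostochka1984,Thomason1984}. The loss in
Theorem~\ref{thm:lower} has a different cause. Its factors are already complete
and each is shattered on its own. The difficulty lies in shattering many of them
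together.

\paragraph{A bound independent of factor size.}
Theorem~\ref{thm:main} gives the exact order of the loss in terms of \(n\). One
may also ask for the best bound in terms of \(t=\VCdens(H)\) alone.
Corollary~\ref{cor:hamming} answers this for complete factors, but we do not know
whether \(O(t\log(t+2))\) holds for all factors. Our proof makes each colour
class connect and dominate an entire cluster, however large. A bound in terms of
\(t\) would seem to need a finer localization.

\section{Conclusion}

In a Cartesian product of connected graphs with at most \(n\) vertices each,
density exceeds minor VC-density by a factor of at most \(O(\log n)\), and
injective words attain this factor. The upper bound rests on a linear witness
for density that can be localized along partition trees in all coordinates. With
vanishing moments in place of zero mass, the localized witness is large enough
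to shatter clique minors.

\appendix

\section{Injective words have small minor VC-density}
\label{app:lower}

The graph spanned by \(H_n\) is an arrangement graph in the sense of
\citet{DayTripathi1992}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put \(m=n/2\).

\medskip\noindent\emph{Density.}
Each of the \(m\) letters of a word can be replaced by any of the \(m\) unused
letters. The graph is therefore regular of degree \(m^2\), and
\(e(H_n)/|H_n|=n^2/8\). All letters occur in the first coordinate, so
\(\VCdens(H_n)>0\).

\medskip\noindent\emph{Hall's condition.}
Suppose that \(H_n\) shatters partitions \(\pi_1,\ldots,\pi_m\) of \([n]\), where
\(\pi_i\) has \(q_i\) parts. By symmetry, assume \(q_1\ge\cdots\ge q_m\). For
\(X\subseteq[n]\), let \(I(X)\) be the set of \(i\) such that \(X\) contains a
part of \(\pi_i\). Choose such a part for each \(i\in I(X)\), and any part for
the other coordinates. A word of \(H_n\) in this box has \(|I(X)|\) distinct
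letters in \(X\). Hence
\begin{equation}
\label{eq:hall}
        |I(X)|\le|X|\qquad\forall X\subseteq[n].
\end{equation}

\medskip\noindent\emph{A random set of letters.}
Fix \(r\in[m]\), put \(p=r/(3n)\), and let \(X\) contain each letter independently
with probability \(p\). The parts of \(\pi_i\) are disjoint and have average size
\(n/q_i\). By convexity,
\[
        \Pr[i\notin I(X)]
        =\prod_{P\in\pi_i}\bigl(1-p^{|P|}\bigr)
        \le\exp\Bigl(-\sum_{P\in\pi_i}p^{|P|}\Bigr)
        \le\exp\bigl(-q_i\,p^{n/q_i}\bigr).
\]
The function \(q\mapsto q\,p^{n/q}\) is increasing. If \(q_r\,p^{n/q_r}\ge1\),
then each \(i\le r\) lies in \(I(X)\) with probability at least \(1-1/e\). This
gives \(\EE|I(X)|>r/3=\EE|X|\), contrary to \eqref{eq:hall}. So
\(q_r\,p^{n/q_r}<1\), that is,
\[
        q_r\ln q_r<n\ln\frac{3n}r .
\]

\medskip\noindent\emph{Summation.}
Using \(m!\ge(m/e)^m\),
\[
        \sum_{r=1}^mq_r\ln q_r
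        \le n\ln\frac{(3n)^m}{m!}
        \le nm\ln(6e)
        \le1.4\,n^2 .
\]
Each \(q_r\) is at most \(\sqrt n\) or at most \(2q_r\ln q_r/\ln n\). Since
\(\ln n\le\sqrt n\),
\[
        \sum_{r=1}^mq_r\le\frac{n^{3/2}}2+\frac{2.8\,n^2}{\ln n}
        \le\frac{4n^2}{\ln n}.
\]
The shattered product has maximum degree \(\sum_r(q_r-1)\), so its density is at
most \(2n^2/\ln n\).
\end{proof}

\end{document}
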